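\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,relsize,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\phi}{\varphi}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\K}{\mathsf{K}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Sfive}{\mathsf{S5}}
\newcommand{\logic}{\mathsf{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\Sat}{\mathit{Sat}}
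\newcommand{\lit}{\mathit{lit}}
\newcommand{\form}{\mathsf{form}}
\newcommand{\spdisj}{\mathbin{\varovee}}
\newcommand{\spconj}{\mathbin{\varowedge}}
\newcommand{\bigspdisj}{\mathop{\mathlarger{\mathlarger{\mathlarger{\varovee}}}}\limits}
\newcommand{\bigspconj}{\mathop{\mathlarger{\mathlarger{\mathlarger{\varowedge}}}}\limits}

\title{A short proof of uniform interpolation for nested sequents\\
in $\K$, $\D$, $\T$ and hypersequents in $\Sfive$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van der Giessen, Jalali, and Kuznets proved that nested sequents for the modal logics $\K$, $\D$, and~$\T$, and hypersequents for~$\Sfive$, have uniform interpolants in a strong semantic sense: whenever the interpolant is false, the sequent can be refuted in a model that is bisimilar up to the eliminated atom. We give a short constructive proof of this theorem. For $\K$, $\D$, and~$\T$, the interpolant is defined by one recursive equation. It is verified by induction on depth, and the only construction in the inductive step is to join trees by a new root. For~$\Sfive$, the interpolant is given without recursion, for hypersequents of any modal depth. Uniform interpolation for the four logics follows.
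\end{abstract}

\section{Introduction}

Uniform interpolation allows an atom to be eliminated from a formula without changing its relations to formulas that do not mention that atom. A logic has the uniform interpolation property (UIP) if every formula~$\phi$ has, for every atom~$p$, a strongest $p$-free consequence~$\exists p\phi$ and a weakest $p$-free antecedent~$\forall p\phi$, both built from the atoms of~$\phi$.

The proof-theoretic way of finding these formulas starts with Pitts~\cite{Pitts}, who computed them for intuitionistic logic along a terminating proof search. B\'ilkov\'a carried this over to $\K$ and~$\T$~\cite{Bilkova07}, using a loop-preventing calculus for the latter, and also to nested sequents for~$\K$~\cite{Bilkova11}. Iemhoff's general treatment covers~$\D$~\cite{Iemhoff}. See~\cite{GJK26} for a survey.

On the semantic side, the UIP for~$\K$ goes back to Ghilardi~\cite{Ghilardi} and Visser~\cite{Visser}. Visser's argument, extended by Kurahashi~\cite{Kurahashi} and Sano~\cite{Sano}, uses characteristic formulas of bounded depth and an amalgamation lemma for layered bisimulations. Another proof for~$\K$ converts the formula into a normal form for the cover modality and then deletes~$p$; see~\cite{DL} and~\cite[Sect.~5]{BCI}. Fang, Liu, and van Ditmarsch~\cite{FLD} treat $\K$, $\D$, $\T$, and~$\Sfive$, among other logics, by deleting~$p$ from Moss's canonical formulas.

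In all of these proofs the interpolant is a formula, evaluated at one world. Van der Giessen, Jalali, and Kuznets~\cite{GJK} established a stronger statement, in which each node of a nested sequent or hypersequent is evaluated at its own world. The interpolant is then a \emph{multiformula} in the sense of~\cite{Kuznets}, and the bisimulation has to respect all these worlds at once. They call this property the BNUIP for nested sequents and the BHUIP for hypersequents, and prove the former for $\K$, $\D$, and~$\T$ and the latter for~$\Sfive$. They later obtained a Lyndon variant for the extensions of~$\mathsf{K5}$~\cite{GJK23}, which we do not consider.

The proof in~\cite{GJK} saturates the whole sequent by proof search, removing fresh labels by means of conjunctive and disjunctive normal forms. It then repairs the given model in place. Since different labels may demand different values of~$p$ at the same world, subtrees must be duplicated, cloned (for~$\T$), and replaced, and leaves must be split (for~$\D$). For~$\Sfive$, the proof also relies on a reduction to modal depth one and on propositional uniform interpolants.

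We prove the same theorems without any of these tools. We saturate only the root of the sequent, and we regard a bracket as a box whose witness has been named in advance. The refuting model is built afresh, with a separate subtree for each box and each bracket, so conflicting demands on~$p$ never meet. One induction then covers $\K$, $\D$, and~$\T$. The passage from $\K$ to~$\D$ needs only the remark that the new root has a child, and the passage to~$\T$ needs one closure condition and one loop. The argument also avoids the normal forms, characteristic formulas, and layered bisimulations of the semantic proofs above.

Several ingredients are old. Saturated sets are Hintikka's, in dual form. For~$\K$ and sequents without brackets, our equation is in essence B\'ilkov\'a's recursion~\cite{Bilkova07} with the propositional steps merged, and its saturated case has a counterpart in~\cite{GJK}. Joining models by a new root is the usual step in tableau completeness proofs and in the cover-modality proof. Fixing the truth values of all modal subformulas is a standard device for~$\Sfive$. What we add is the clause for brackets and the resulting direct proofs of the BNUIP and the BHUIP.

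Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:nested} treats nested sequents for $\K$, $\D$, and~$\T$, and Sect.~\ref{sec:S5} treats hypersequents for~$\Sfive$. We conclude in Sect.~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

We use the setting of~\cite{GJK}. \emph{Formulas} are in negation normal form:
\[
\phi ::= \bot \mid \top \mid q \mid \overline q \mid \phi\land\phi \mid \phi\lor\phi \mid \Box\phi \mid \Diamond\phi .
\]
The atoms~$q$ and their negations~$\overline q$ are the \emph{literals}. Literals, $\bot$, and~$\top$ are \emph{atomic}. Negation and implication are defined by De Morgan duality. We write $\Var(\cdot)$ for the set of atoms occurring in an expression, and $\Sub(X)$ for the set of subformulas of members of~$X$. Empty disjunctions are~$\bot$ and empty conjunctions are~$\top$. The atom~$p$ to be eliminated is arbitrary but fixed.

\begin{definition}[Models]
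Truth in a Kripke model $\calM=(W,R,V)$ is defined as usual. We call $v$ a \emph{successor} of~$w$ if $wRv$, possibly with $v=w$. For $\logic\in\{\K,\D,\T\}$, an \emph{$\logic$-model} is based on a finite rooted tree, where $R$ consists of the edges from parents to children together with loops at no world~($\K$), at the leaves~($\D$), or at all worlds~($\T$). An \emph{$\Sfive$-model} is a finite model with $R=W\times W$.
\end{definition}

\begin{definition}[Nested sequents]
A \emph{nested sequent} has the form $\Gamma=X,[\Gamma_1],\dots,[\Gamma_m]$, where $X$ is a finite multiset of formulas, $m\ge0$, and the~$\Gamma_j$ are nested sequents. It is the \emph{empty sequent}~$\emptyset$ if $X$ is empty and $m=0$. The set $\calL(\Gamma)$ of its \emph{labels} consists of~$1$, which names the root, and of $1*j*\tau$ for all $1*\tau\in\calL(\Gamma_j)$. Here $*$ is concatenation of sequences. We write $1:\phi\in\Gamma$ if $\phi\in X$, and $1*j*\tau:\phi\in\Gamma$ if $1*\tau:\phi\in\Gamma_j$. For a finite set~$U$ of formulas, the sequent $U,\Gamma$ results from adding~$U$ to the root of~$\Gamma$.
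\end{definition}

Multiplicities will play no role, so we treat~$X$ as a set.

\begin{definition}[Interpretations]
A \emph{(multiworld) interpretation} of~$\Gamma$ into~$\calM$ is a function $\calI\colon\calL(\Gamma)\to W$ such that $\calI(\sigma)\,R\,\calI(\sigma*n)$ whenever $\sigma,\sigma*n\in\calL(\Gamma)$. We write $\calM,\calI\models\Gamma$ if $\calM,\calI(\sigma)\models\phi$ for some $\sigma:\phi\in\Gamma$.
\end{definition}

Put $\calI_j(1*\tau):=\calI(1*j*\tau)$. An interpretation~$\calI$ of $\Gamma=X,[\Gamma_1],\dots,[\Gamma_m]$ amounts to a world $w=\calI(1)$ and interpretations~$\calI_j$ of the~$\Gamma_j$ with $wR\,\calI_j(1)$. When there are no brackets, we identify $\calI$ with~$w$. Thus $\calM,w\not\models X$ says that all members of~$X$ are false at~$w$, and
\begin{equation}\label{eq:split}
\calM,\calI\not\models\Gamma
\quad\Longleftrightarrow\quad
\calM,w\not\models X \ \text{ and }\ \calM,\calI_j\not\models\Gamma_j \text{ for all } j.
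\end{equation}

\begin{definition}[Bisimilarity]
A \emph{bisimulation up to~$p$} between $\calM'=(W',R',V')$ and $\calM=(W,R,V)$ is a non-empty relation $Z\subseteq W'\times W$ such that, whenever $xZw$,
\begin{description}[nosep,font=\normalfont\itshape]
\item[atoms:] $x$ and $w$ agree on all atoms other than~$p$;
\item[forth:] each successor of~$x$ is $Z$-related to a successor of~$w$;
\item[back:] each successor of~$w$ has a successor of~$x$ that is $Z$-related to it.
\end{description}
We write $(\calM',\calI')\sim_p(\calM,\calI)$ if one such~$Z$ satisfies $\calI'(\sigma)\,Z\,\calI(\sigma)$ for all labels~$\sigma$.
\end{definition}

We quote two textbook facts~\cite{BRV,Fitting}. First, for $\logic\in\{\K,\D,\T,\Sfive\}$, a formula is a theorem of~$\logic$ iff it is true at all worlds of all $\logic$-models. Second, worlds related by a bisimulation up to~$p$ satisfy the same $p$-free formulas. These facts serve only to derive consequences from the two main theorems.

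\begin{definition}[Saturation]
A finite set~$Y$ of formulas is \emph{$\K$-saturated}, and also \emph{$\D$-saturated}, if
\begin{enumerate}[label=(S\arabic*),nosep,leftmargin=3em]
\item $\top\notin Y$, and there is no atom~$q$ with $q,\overline q\in Y$;
\item if $\phi\lor\psi\in Y$, then $\phi\in Y$ and $\psi\in Y$; if $\phi\land\psi\in Y$, then $\phi\in Y$ or $\psi\in Y$.
\end{enumerate}
It is \emph{$\T$-saturated}, and also \emph{$\Sfive$-saturated}, if moreover
\begin{enumerate}[label=(S\arabic*),nosep,leftmargin=3em,start=3]
\item $\Diamond\psi\in Y$ implies $\psi\in Y$.
\end{enumerate}
Let $\lit_p(Y)$ be the disjunction of the literals in $Y\setminus\{p,\overline p\}$. A world~$x$, possibly of another model, is a \emph{$Y$-copy} of a world~$w$ if the two agree on all atoms other than~$p$, and $p$ is true at~$x$ iff $\overline p\in Y$.
\end{definition}

\begin{lemma}\label{lem:sat}
Let $\logic\in\{\K,\D,\T,\Sfive\}$ and let $w$ be a world of an $\logic$-model~$\calM$.
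\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item For finite~$X$, the set $F_w(X):=\{\phi\in\Sub(X)\mid \calM,w\not\models\phi\}$ is $\logic$-saturated, and $\lit_p(F_w(X))$ is false at~$w$.
\item If $Y$ is $\logic$-saturated and $\lit_p(Y)$ is false at~$w$, then all atomic formulas in~$Y$ are false at every $Y$-copy of~$w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~(a) restates the truth conditions, using reflexivity for~(S3). In~(b), $\bot$ is false and $\top\notin Y$. If $\overline p\in Y$, then $p$ is true at the copy. If $p\in Y$, then $\overline p\notin Y$, so $p$ is false there. Every other literal in~$Y$ is false at~$w$, hence at the copy.
\end{proof}

\section{Uniform interpolation for nested sequents}\label{sec:nested}

We first state the property to be proved and check that it yields the usual one.

\begin{definition}[UIP]
A logic~$\logic$ has the \emph{UIP} if for all $\phi$ and~$p$ there are formulas $\forall p\phi$ and $\exists p\phi$, with atoms in $\Var(\phi)\setminus\{p\}$, such that $\vdash_\logic\forall p\phi\to\phi$ and $\vdash_\logic\phi\to\exists p\phi$, and for all $p$-free~$\psi$
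\[
\vdash_\logic\psi\to\phi\ \Rightarrow\ \vdash_\logic\psi\to\forall p\phi,
\qquad
\vdash_\logic\phi\to\psi\ \Rightarrow\ \vdash_\logic\exists p\phi\to\psi .
\]
\end{definition}

\begin{definition}[Multiformulas]
\emph{Multiformulas} are built from labeled formulas $\sigma:\phi$ by $\spconj$ and~$\spdisj$. We let $\calM,\calI\models\sigma:\phi$ mean $\calM,\calI(\sigma)\models\phi$, and read $\spconj$ as ``and'' and $\spdisj$ as ``or''. The empty $\spconj$-conjunction is $1:\top$, and an empty $\spdisj$-disjunction is omitted. The set of labels in a multiformula~$\mho$ is $\calL(\mho)$.
\end{definition}

Two changes of labels will be needed. Let $\mho^{(j)}$ result from~$\mho$ by replacing each label $1*\tau$ with $1*j*\tau$. Then $\calM,\calI\models\mho^{(j)}$ iff $\calM,\calI_j\models\mho$. If $1$ is the only label in~$\mho$, let $\form(\mho)$ be the formula obtained by erasing it and turning $\spconj,\spdisj$ into $\land,\lor$. Then $\calM,\calI\models\mho$ iff $\calM,\calI(1)\models\form(\mho)$.

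\begin{definition}[BNUIP~\cite{GJK}]\label{def:bnuip}
A logic $\logic\in\{\K,\D,\T\}$ has the \emph{bisimulation nested-sequent uniform interpolation property} if for every nested sequent~$\Gamma$ and atom~$p$ there is a multiformula $A_p(\Gamma)$ such that
\begin{enumerate}[nosep,leftmargin=3em]
\item[(i)] $\Var(A_p(\Gamma))\subseteq\Var(\Gamma)\setminus\{p\}$ and $\calL(A_p(\Gamma))\subseteq\calL(\Gamma)$,
\end{enumerate}
and, for every interpretation~$\calI$ of~$\Gamma$ into an $\logic$-model~$\calM$,
\begin{enumerate}[nosep,leftmargin=3em]
\item[(ii)] if $\calM,\calI\models A_p(\Gamma)$, then $\calM,\calI\models\Gamma$;
\item[(iii)$'$] if $\calM,\calI\not\models A_p(\Gamma)$, then there is an interpretation~$\calI'$ of~$\Gamma$ into an $\logic$-model~$\calM'$ with $(\calM',\calI')\sim_p(\calM,\calI)$ and $\calM',\calI'\not\models\Gamma$.
\end{enumerate}
\end{definition}

\begin{remark}
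In~\cite{GJK} this property is ascribed to Br\"unnler's sound and complete calculi $\mathsf{NK}$, $\mathsf{ND}$, and~$\mathsf{NT}$~\cite{Brunnler}. The conditions do not mention the rules, so the statement is the same. Their weaker property NUIP has, in place of~(iii)$'$, the requirement that some $\calM',\calI'$ refute both~$\Gamma$ and a given $p$-free sequent with the same labels that is refuted by $\calM,\calI$. This follows from~(iii)$'$ by bisimulation invariance at each label.
\end{remark}

\begin{lemma}\label{lem:uip}
The BNUIP implies the UIP.
\end{lemma}

\begin{proof}
Let $\forall p\phi:=\form(A_p(\phi))$. Its atoms are as required by~(i), and $\vdash_\logic\forall p\phi\to\phi$ by~(ii) and completeness. Suppose that $\psi$ is $p$-free and $\nvdash_\logic\psi\to\forall p\phi$. At some world of an $\logic$-model, $\psi$ is true and $\forall p\phi$ is false. By~(iii)$'$ and invariance, at some world of an $\logic$-model $\psi$ is true and $\phi$ is false. Hence $\nvdash_\logic\psi\to\phi$. By contraposition, $\exists p\phi:=\neg\forall p\neg\phi$ has the dual properties.
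\end{proof}

\subsection{Uniform interpolation for $\K$, $\D$, and $\T$}

Fix $\logic\in\{\K,\D,\T\}$. Let $\Sat(X)$ be the collection of $\logic$-saturated sets~$Y$ with $X\subseteq Y\subseteq\Sub(X)$, and write $Y^\Diamond:=\{\psi\mid\Diamond\psi\in Y\}$. We set $A_p(\emptyset):=1:\bot$. For a non-empty sequent $\Gamma=X,[\Gamma_1],\dots,[\Gamma_m]$ we set
\begin{equation}\label{eq:A}
A_p(\Gamma):=\bigspconj_{Y\in\Sat(X)}\Biggl(
1:\Bigl(\lit_p(Y)\lor\Diamond a_p(Y^\Diamond)\lor\bigvee_{\Box\psi\in Y}\Box a_p(Y^\Diamond,\psi)\Bigr)
\ \spdisj\ \bigspdisj_{j=1}^{m}A_p(Y^\Diamond,\Gamma_j)^{(j)}\Biggr),
\end{equation}
where $a_p(U):=\form(A_p(U))$ for a sequent~$U$ without brackets.

The recursion is on \emph{depth}. Atomic formulas have depth~$1$, the connectives $\land$ and~$\lor$ take the maximum, and $\Box$ and~$\Diamond$ add~$1$. The depth~$d(\Gamma)$ is the maximum of~$0$, the depths of the members of~$X$, and the numbers $1+d(\Gamma_j)$. Only~$\emptyset$ has depth~$0$. As $Y\subseteq\Sub(X)$, every~$\psi$ with $\Box\psi\in Y$ or $\Diamond\psi\in Y$ has depth below~$d(\Gamma)$. So all recursive calls in~\eqref{eq:A} are made on sequents of smaller depth.

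\begin{example}\label{ex:K}
Let $\logic=\K$. We compute up to equivalence.
\begin{enumerate}[nosep]
\item Both $a_p(p)$ and $a_p(\overline p)$ are~$\bot$. Each $Y\in\Sat(\{\Box p,\Box\overline p\})$ has $Y^\Diamond=\emptyset$ and $\lit_p(Y)=\bot$. Hence $A_p(\Box p,\Box\overline p)$ is $1:\Box\bot$.
\item For $\Gamma=\Diamond(p\land q),[\overline p]$, the strongest conjunct comes from $Y=\{\Diamond(p\land q)\}$. It is $1:\Diamond a_p(p\land q)\spdisj A_p(p\land q,\overline p)^{(1)}$. The saturated set $\{p\land q,p\}$ makes $a_p(p\land q)$ equal to~$\bot$. The only member of $\Sat(\{p\land q,\overline p\})$ is $\{p\land q,\overline p,q\}$. Hence $A_p(\Gamma)$ is $1*1:q$.
\end{enumerate}
\end{example}

\begin{theorem}\label{thm:nested}
The logics $\K$, $\D$, and $\T$ have the BNUIP, with interpolants given by~\eqref{eq:A}.
\end{theorem}

\begin{proof}
We use induction on~$d(\Gamma)$, and in~(iii)$'$ we also ensure that $\calI'(1)$ is the root of~$\calM'$. For $\Gamma=\emptyset$, both $\Gamma$ and $A_p(\Gamma)$ are always false, and the subtree of~$\calM$ with root~$\calI(1)$ serves as~$\calM'$.

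Let $\Gamma=X,[\Gamma_1],\dots,[\Gamma_m]$ be non-empty. Condition~(i) is read off~\eqref{eq:A} using the induction hypothesis. Put $w:=\calI(1)$. By~\eqref{eq:A}, we have $\calM,\calI\not\models A_p(\Gamma)$ iff some $Y\in\Sat(X)$ satisfies the following:
\begin{enumerate}[label=(N\arabic*),leftmargin=3.5em,itemsep=0pt]
\item $\calM,w\not\models\lit_p(Y)$;
\item $\calM,v\not\models A_p(Y^\Diamond)$ for every successor~$v$ of~$w$;
\item for each $\Box\psi\in Y$, we have $\calM,v\not\models A_p(Y^\Diamond,\psi)$ for some successor~$v$ of~$w$;
\item $\calM,\calI_j\not\models A_p(Y^\Diamond,\Gamma_j)$ for each $j\le m$.
\end{enumerate}

\emph{Condition \textup{(ii)}.} Suppose that $\calM,\calI\not\models\Gamma$ and take $Y:=F_w(X)$. By~\eqref{eq:split} and Lemma~\ref{lem:sat}(a), $Y\in\Sat(X)$ and (N1) holds. All members of~$Y$ are false at~$w$. Therefore every successor of~$w$ refutes~$Y^\Diamond$; for each $\Box\psi\in Y$ some successor refutes $Y^\Diamond,\psi$; and each~$\calI_j$ refutes $Y^\Diamond,\Gamma_j$. The induction hypothesis turns these statements into (N2)--(N4). So $\calM,\calI\not\models A_p(\Gamma)$.

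\emph{Condition \textup{(iii)$'$}.} Let $Y\in\Sat(X)$ satisfy (N1)--(N4). Form a finite list of pairs $(\Delta_k,\calJ_k)$, consisting of
\begin{itemize}[nosep]
\item $(\Gamma_j,\calI_j)$ for $j=1,\dots,m$, in the first $m$ positions;
\item $(\psi,v)$ for each $\Box\psi\in Y$, with one~$v$ chosen by~(N3);
\item $(\emptyset,v)$ for each successor~$v$ of~$w$.
\end{itemize}
For every~$k$ we have $wR\,\calJ_k(1)$ and $\calM,\calJ_k\not\models A_p(Y^\Diamond,\Delta_k)$. The induction hypothesis gives an $\logic$-model~$\calN_k$ with root~$r_k$ and an interpretation~$\calJ'_k$ with $\calJ'_k(1)=r_k$ such that
\begin{equation}\label{eq:pieces}
\calN_k,\calJ'_k\not\models Y^\Diamond,\Delta_k,
\end{equation}
together with a bisimulation~$Z_k$ witnessing $(\calN_k,\calJ'_k)\sim_p(\calM,\calJ_k)$.

Let $\calM'$ be the disjoint union of the~$\calN_k$ with a new root~$r$, whose children are the~$r_k$. Make~$r$ a $Y$-copy of~$w$, and give it a loop iff $\logic=\T$. This is an $\logic$-model: if $\logic=\D$, then $w$ has a successor, so the list is non-empty and $r$ is not a leaf. Define~$\calI'$ by $\calI'(1):=r$ and $\calI'_j:=\calJ'_j$ for $j\le m$.

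The relation $Z:=\{(r,w)\}\cup\bigcup_k Z_k$ is a bisimulation up to~$p$. Only the pair $(r,w)$ needs checking, since no other world has gained a successor. The atoms condition holds by the choice of~$r$. For forth, $r_k$ is matched by~$\calJ_k(1)$, and if $\logic=\T$, the loop at~$r$ is matched by the loop at~$w$. Back holds because $(\emptyset,v)$ is on the list for every successor~$v$ of~$w$. Thus $(\calM',\calI')\sim_p(\calM,\calI)$.

Truth inside each~$\calN_k$ is unchanged, so $\calM',\calI'_j\not\models\Gamma_j$ by~\eqref{eq:pieces}. In view of~\eqref{eq:split} and $X\subseteq Y$, it remains to show that every $\phi\in Y$ is false at~$r$. We use induction on~$\phi$.
\begin{itemize}[nosep]
\item For atomic~$\phi$, use (N1) and Lemma~\ref{lem:sat}(b). For $\land$ and~$\lor$, use~(S2).
\item If $\phi=\Box\psi$, then $\Delta_k=\psi$ for some~$k$, and $\psi$ is false at~$r_k$ by~\eqref{eq:pieces}.
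\item If $\phi=\Diamond\psi$, then $\psi\in Y^\Diamond$ is false at every~$r_k$ by~\eqref{eq:pieces}. If $\logic=\T$, then $r$ is one further successor; here $\psi\in Y$ by~(S3), so $\psi$ is false at~$r$ as well.\qedhere
\end{itemize}
\end{proof}

Lemma~\ref{lem:uip} now gives the known result for formulas.

\begin{corollary}
The logics $\K$, $\D$, and $\T$ have the UIP, with $\forall p\phi=a_p(\phi)$.
\end{corollary}

\begin{remark}
The proof never assumes that~$\calI$ is injective. In Example~\ref{ex:K}(1), the boxes $\Box p$ and $\Box\overline p$ may have the same witness in~$\calM$. They occupy two positions on the list and therefore receive two subtrees in~$\calM'$.
\end{remark}

\section{Uniform interpolation for $\Sfive$}\label{sec:S5}

A \emph{hypersequent} $\calG=\Gamma_1\mid\dots\mid\Gamma_n$ consists of $n\ge1$ finite multisets of formulas, and its labels are $1,\dots,n$. An \emph{interpretation} of~$\calG$ into an $\Sfive$-model is any function~$\calI$ from labels to worlds. We write $\calM,\calI\models\calG$ if, for some~$i$, a member of~$\Gamma_i$ is true at~$\calI(i)$. The \emph{BHUIP} is Definition~\ref{def:bnuip} with hypersequents and $\Sfive$-models in place of nested sequents and $\logic$-models.

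Call a formula \emph{modal} if it begins with $\Box$ or~$\Diamond$. A modal formula has the same value at all worlds of an $\Sfive$-model, so one choice of these values replaces the recursion. Let~$X$ be the set of formulas in $\Gamma_1,\dots,\Gamma_n$, and let $B$ range over the sets of modal formulas in $\Sub(X)$. Let $S_B$ be the collection of $\Sfive$-saturated sets $Y\subseteq\Sub(X)$ whose modal members are exactly those of~$B$. For $U\subseteq\Sub(X)$ put
\[
b_B(U):=\bigwedge\{\lit_p(Y)\mid U\subseteq Y\in S_B\},
\]
and define
\begin{equation}\label{eq:S5}
A_p(\calG):=\bigspconj_{B}\Biggl(
1:\Bigl(\Diamond b_B(\emptyset)\lor\bigvee_{\Box\psi\in B}\Box b_B(\{\psi\})\Bigr)
\ \spdisj\ \bigspdisj_{i=1}^{n} i:b_B(\Gamma_i)\Biggr).
\end{equation}

\begin{theorem}\label{thm:S5}
The logic $\Sfive$ has the BHUIP, with interpolants given by~\eqref{eq:S5}.
\end{theorem}

\begin{proof}
Condition~(i) is visible in~\eqref{eq:S5}. Given an $\Sfive$-model $\calM=(W,R,V)$, let
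\[
W_B:=\{(v,Y)\in W\times S_B\mid \calM,v\not\models\lit_p(Y)\}.
\]
Then $b_B(U)$ is false at~$v$ iff $(v,Y)\in W_B$ for some $Y\supseteq U$. Hence $\calM,\calI\not\models A_p(\calG)$ iff some~$B$ satisfies the following:
\begin{enumerate}[label=(H\arabic*),leftmargin=3.5em,itemsep=0pt]
\item for each $v\in W$ there is a pair $(v,Y)\in W_B$;
\item for each $\Box\psi\in B$ there is a pair $(v,Y)\in W_B$ with $\psi\in Y$;
\item for each $i\le n$ there is a pair $(\calI(i),Y_i)\in W_B$ with $\Gamma_i\subseteq Y_i$.
\end{enumerate}

\emph{Condition \textup{(ii)}.} Suppose that $\calM,\calI\not\models\calG$, and let $B$ consist of the modal formulas in $\Sub(X)$ that are false in~$\calM$. By Lemma~\ref{lem:sat}(a), $(v,F_v(X))\in W_B$ for every~$v$, which gives~(H1). Taking a world~$v$ where $\psi$ is false gives~(H2), and taking $v=\calI(i)$ gives~(H3).

\emph{Condition \textup{(iii)$'$}.} Let $B$ satisfy (H1)--(H3). Let $\calM'$ be the $\Sfive$-model on the finite non-empty set~$W_B$ in which each $(v,Y)$ is a $Y$-copy of~$v$, and put $\calI'(i):=(\calI(i),Y_i)$. Both accessibility relations are total, and the projection $(v,Y)\mapsto v$ is onto by~(H1). So its graph is a bisimulation up to~$p$, and $(\calM',\calI')\sim_p(\calM,\calI)$.

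We show by induction on~$\phi$, for all $(v,Y)\in W_B$ at once, that $\phi\in Y$ implies $\calM',(v,Y)\not\models\phi$.
\begin{itemize}[nosep]
\item For atomic~$\phi$, use Lemma~\ref{lem:sat}(b). For $\land$ and~$\lor$, use~(S2).
\item If $\Box\psi\in Y$, then $\Box\psi\in B$, and $\psi$ is false at the pair given by~(H2).
\item If $\Diamond\psi\in Y$, then $\Diamond\psi\in B$. So every $Y'\in S_B$ contains $\Diamond\psi$ and, by~(S3), also~$\psi$. Hence $\psi$ is false at all worlds of~$\calM'$.
\end{itemize}
Since $\Gamma_i\subseteq Y_i$ for all~$i$, we conclude that $\calM',\calI'\not\models\calG$.
\end{proof}

The proof of Lemma~\ref{lem:uip} applies unchanged to hypersequents with one component.

\begin{corollary}
The logic $\Sfive$ has the UIP.
\end{corollary}

\section{Conclusion}\label{sec:concl}

We have reproved the BNUIP for $\K$, $\D$, and~$\T$ and the BHUIP for~$\Sfive$, for the same sequents and the same finite models as in~\cite{GJK}. The interpolants~\eqref{eq:A} and~\eqref{eq:S5} are computed syntactically, with no test of provability. They are not read off derivations, however, so our argument says nothing about the existence of calculi, which was one of the motivations of~\cite{GJK}. A natural next step is to try saturation at the root for logics with symmetric frames, where a subtree also imposes conditions on its parent.

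\end{document}
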